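\documentclass[amssymb,amsmath,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{{\cal G}}
\newcommand{\Ss}{{\cal S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bosons and Loops on Graphs. Non-Gaussian Belief Propagation Gauges of Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Belief Propagation (BP) for a Gaussian graphical model is normally solved with Gaussian messages.
In the fermion representation of the determinant this form is forced, while in the boson
representation it is an ansatz. We ask when the ansatz misses solutions. The matrix is real
symmetric or Hermitian with positive diagonal, its graph is connected, has no leaves and is not a
cycle, and beliefs are required to have finite second moments. We prove that some finite cover of
the graph carries a non-Gaussian solution if and only if the model lies strictly beyond the
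walk-summability threshold and the Gaussian BP equations have a linearly stable solution. In that
case the number of non-Gaussian solutions is exponential in the number of vertices along a sequence
of connected covers. For the graph itself we give a sufficient condition, in terms of the $4/3$
powers of the Gaussian BP correlations. It holds just beyond the threshold on every graph of this
class, and is met by positive definite matrices.
\end{abstract}

\maketitle

Belief Propagation (BP) applied to a Gaussian graphical model with matrix $H$ reduces to finitely
many rational equations, known as Gaussian BP (GBP) \cite{WF,MJW}. Chernyak and Chertkov \cite{CC}
interpreted these equations as gauge-fixing conditions and derived them twice, from a Berezin
integral for $\det H$ and from an ordinary (Bose) integral for $1/\det H$. The two derivations
differ in one respect. An even fermion state is a combination of $1$ and $\bar\chi\chi$, so it is
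a multiple of a Gaussian whenever its constant term is non-zero. A boson state is an arbitrary
function, and its Gaussian form has to be assumed. This raises the question studied here:
\emph{does the Bose model have non-Gaussian BP gauges, which have no Fermi counterpart?}

The Gaussian solutions are by now well understood. The model is called walk-summable if the
comparison matrix $M$, with entries $M_{aa}=H_{aa}$ and $M_{ab}=-|H_{ab}|$, is positive definite.
GBP then converges \cite{MJW}. The same threshold governs boundedness of the Gaussian Bethe free
energy \cite{CH}, and positive definiteness of the lifts of $H$ to covers of the graph \cite{RT}.
Watanabe \cite{W} has counted the complex GBP solutions. He has also shown that there is exactly
one solution with normalizable beliefs in the walk-summable case, and at least two between this
threshold and the spectral edge of the covering tree. These results concern Gaussian messages.
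Lacker and Zhang \cite{LZ} allow arbitrary messages, but require them to be equal on all edges of a
regular tree. For the Gaussian model they obtain uniqueness in the walk-summable range, and exhibit
two Gaussian solutions beyond it.

The closest source of non-Gaussian solutions lies in another subject. On a regular graph with equal
couplings and equal messages, the BP equation is, up to a Gaussian factor, the fixed point equation
of Dyson's hierarchical renormalization group. The coupling determines an effective dimension $D$.
Non-Gaussian fixed points of that equation were constructed for $D$ slightly below $4$
\cite{BS,CE}, for many field components \cite{GK}, and for $D=3$ \cite{KW}; see \cite{Me} for a
review. For $D\ge4$ none is expected. These constructions rely on homogeneity, and we know of no
treatment of a general matrix.

In this paper we consider a general matrix whose graph is connected, has no leaves and is not a
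cycle, and BP solutions whose beliefs have finite second moments. Since the BP equations are local,
it is natural to ask the question for a graph together with its finite covers. In this form it has
a complete answer (Theorem \ref{th:cover}). A non-Gaussian solution exists on some cover exactly
when $M$ has a negative eigenvalue and GBP has a linearly stable solution. No analogue of the
critical dimension $4$ appears in this criterion. The reason is that a solution can concentrate
near a subgraph of the cover whose effective dimension is smaller. For the graph itself we obtain
an explicit sufficient condition (Theorem \ref{th:graph}).

Several ideas are borrowed. That an unstable quartic perturbation signals a non-Gaussian fixed
point is the mechanism of \cite{BS}. We implement it through the fixed point index in a cone
\cite{Am,Da}, using a convexity property similar to that of \cite{EMN}. A degree count for the
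Gaussian solutions appears in \cite{W}. Our choice of the subgraph is in the spirit of the density
of growth rates of subgroups of a free group \cite{LWY}.

The material is arranged as follows. Section \ref{sec:intro} defines the Bose-BP equations and
lists the properties of their Gaussian solutions that we need. Section \ref{sec:main} contains the
main argument, and Section \ref{sec:sum} collects the results and the remaining questions.
Appendix \ref{app:gauss} proves the Gaussian properties. Appendix \ref{app:est} contains two
estimates used in Section \ref{sub:core}.

\section{Introduction: Bose Representation}
\label{sec:intro}

Let $H$ be real symmetric, with real fields $\psi_a$, or Hermitian, with complex fields. The field
space has real dimension $2\nu$, where $\nu=1/2$ or $\nu=1$ respectively, and we write
$\psi\cdot\psi'={\rm Re}\,\bar\psi\psi'$. Put $h_a=H_{aa}$ and $R_{ab}=-H_{ab}$ for $a\ne b$.
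The graph $\G$ has an edge $a\sim b$ when $R_{ab}\ne0$.

\emph{Throughout, $h_a>0$ and $\G$ is connected, has all degrees at least two, and is not a
cycle.} A cover of $\G$ means a finite connected covering graph with the lifted $h$ and $R$.
Positive definiteness is not assumed, either for $H$ or for its lifts.

For a directed edge $e=(a\to b)$ let $\bar e=(b\to a)$ and $r_e=|R_{ab}|$. We write $f\prec e$, and
call $f$ a predecessor of $e$, if $f=(a'\to a)$ with $a'\ne b$. The BP equations for the weight
$\exp(-\psi^\dagger H\psi/2)$ are
\begin{equation}
\label{BP}
m_e(\psi_b)=\int e^{\psi_a\cdot R_{ab}\psi_b}\,p_e(\psi_a)\,d\psi_a,\qquad
p_e(\psi_a)\propto e^{-h_a|\psi_a|^2/2}\prod_{f\prec e}m_f(\psi_a).
\end{equation}
Here $p_e$ is a probability density and the message $m_e$ is finite everywhere, hence smooth and
log-convex. The vertex and edge beliefs are proportional to
\begin{equation}
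\label{beliefs}
p_e(\psi_a)\,m_{\bar e}(\psi_a)\qquad\mbox{and}\qquad
p_e(\psi_a)\,e^{\psi_a\cdot R_{ab}\psi_b}\,p_{\bar e}(\psi_b).
\end{equation}
A \emph{BP gauge} is a solution of Eqs.~(\ref{BP}) whose beliefs are normalizable and have finite
second moments. It is \emph{Gaussian} if every $\log m_e$ is a polynomial of degree at most two.
The symbol $\E$ denotes averaging over the beliefs. The marginals of an edge belief are the vertex
beliefs, and
\begin{equation}
\label{cond}
\nabla\log m_e(\psi_b)=R_{ba}\E[\psi_a|\psi_b],\qquad
\Delta\log m_e(\psi_b)=r_e^2\,\E\big[\,|\psi_a-\E[\psi_a|\psi_b]|^2\,\big|\,\psi_b\big].
\end{equation}

The ansatz $m_e=\exp(c_e|\psi|^2/2)$ turns Eqs.~(\ref{BP}) into the GBP equations
\begin{equation}
\label{GBP}
c=F(c),\qquad F_e(c)=\frac{r_e^2}{h_a-\sum_{f\prec e}c_f}.
\end{equation}
These are the equations of \cite{CC}, with $c_{a\to b}=-1/\gamma_{ab}$. We consider $F$ only on the
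set where $c\ge0$ and all denominators are positive. There it is increasing and convex.
Inequalities between vectors are componentwise. For a GBP solution put
\begin{equation}
\label{tau}
\tau_e=\frac{c_e}{r_e},\qquad u_e=\sqrt{\tau_e\tau_{\bar e}},\qquad
P_a=h_a-\sum_{a'\sim a}c_{a'\to a}=\frac{r_e}{\tau_e}\,(1-u_e^2).
\end{equation}
The last equality holds for every $e$ leaving $a$, so all $P_a$ have the same sign. We call $c$
\emph{proper} if they are positive. Then $u_e<1$ is the modulus of the edge correlation, and
$\tau_e=u_e\sqrt{P_b/P_a}$.

Finally, introduce the non-backtracking matrices and their spectral radii
\begin{equation}
\label{Lambda}
(B_p)_{ef}=\tau_e^{\,p}\,{\bf 1}_{f\prec e},\qquad \Lambda_p(c)=\rho(B_p).
\end{equation}
Under our assumptions $B_p$ is irreducible and $\rho(B_0)>1$ \cite{KS}. For a proper solution,
$B_p$ is diagonally conjugate to the same matrix with $u_e$ in place of $\tau_e$, so $\Lambda_p$
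decreases strictly with $p$. The Jacobian of $F$ at a solution is $B_2$, and we call the solution
\emph{stable} if $\Lambda_2<1$. Let $\lambda(M)$ be the least eigenvalue of $M$. It has a positive
eigenvector.

\begin{lemma}
\label{lem:gauss}
The following hold on any finite connected graph with all degrees at least two.
\begin{enumerate}
\item[(i)] If $F(\kappa)\le\kappa$ for some $\kappa$, the iterates $F^n(0)$ increase to a solution
$c^-$, which lies below every such $\kappa$. A stable solution equals $c^-$ and is proper.
\item[(ii)] If $\lambda(M)<0$, every solution is proper.
\item[(iii)] If $\lambda(M)\ge0$, every proper solution has $\Lambda_1\le1$.
\item[(iv)] If $\Lambda_{4/3}(c^-)<1$, every solution $c\ne c^-$ has $\Lambda_4(c)>1$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{app:gauss}. Passing to a cover does not change $\lambda(M)$,
the existence of $c^-$, or $\Lambda_p(c^-)$, because the iterates $F^n(0)$ and the positive
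eigenvectors lift.

\section{Obstructions, Cores and Non-Gaussian Gauges}
\label{sec:main}

This Section has four parts. Section \ref{sub:obs} derives two necessary conditions for a
non-Gaussian gauge. Section \ref{sub:rad} rewrites BP for rotation-invariant messages as a map on
sequences. Section \ref{sub:core} constructs non-Gaussian solutions on suitable graphs, called
cores. Section \ref{sub:cover} places such cores in a cover, and so shows that the two necessary
conditions are sufficient.

\subsection{Two Obstructions}
\label{sub:obs}

Suppose that $\G$ carries a non-Gaussian gauge. For $e=(a\to b)$ put
\begin{equation}
\kappa_e=\frac{\E\,\Delta\log m_e(\psi_b)}{2\nu},\qquad
Z_e=h_a\psi_a-\sum_{f\prec e}\nabla\log m_f(\psi_a)-R_{ab}\psi_b .
\end{equation}
By Eq.~(\ref{cond}), $\kappa_e$ is finite and $Z_e$ is square integrable. Since $-Z_e$ is the
logarithmic gradient of the edge belief in $\psi_a$, integration by parts gives
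\begin{equation}
\label{score}
\E[Z_e|\psi_b]=0,\qquad \E[Z_e\cdot\psi_a]=2\nu,\qquad
\E|Z_e|^2=2\nu\Big(h_a-\sum_{f\prec e}\kappa_f\Big).
\end{equation}
Apply the Cauchy--Schwarz inequality to $Z_e$ and $\psi_a-\E[\psi_a|\psi_b]$, as in the
Cram\'er--Rao bound. The result is $r_e^2\le\kappa_e(h_a-\sum_{f\prec e}\kappa_f)$, that is,
$F(\kappa)\le\kappa$. Equality at $e$ makes $Z_e$ affine in $\psi_a$, so that $p_e$ and $m_e$ are
Gaussian. Hence the inequality is strict for some $e$.

By Lemma \ref{lem:gauss}(i), $c^-$ exists and $y=\kappa-c^-\ge0$. Convexity gives
$B_2y\le F(\kappa)-c^-\le y$, where $B_2$ is taken at $c^-$, and the second inequality is strict in
some component. Pairing with the positive left eigenvector of $B_2$ shows that $\Lambda_2(c^-)<1$.
This is the first obstruction.

Next let $D_e(\psi)=\nabla\log m_e(\psi)-c^-_e\psi$. The first of Eqs.~(\ref{score}), together with
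Eq.~(\ref{cond}), becomes
\begin{equation}
D_e(\psi_b)=\frac{c^-_e}{r_e^2}\,R_{ba}\,\E\Big[\sum_{f\prec e}D_f(\psi_a)\,\Big|\,\psi_b\Big].
\end{equation}
The standard deviations $\sigma_e$ of $D_e(\psi_b)$ therefore satisfy $\sigma\le B_1\sigma$. If
$m_e$ is not Gaussian, then $\sum_{f\prec e}D_f$ is not constant. Conditioning then strictly
reduces its variance, because the edge belief has a positive density. So the inequality is strict
in some component, and pairing with the left eigenvector of $B_1$ gives $\Lambda_1(c^-)>1$. Parts
(i) and (iii) of Lemma \ref{lem:gauss} now force $\lambda(M)<0$. The same argument applies on any
cover, and we have proved the following.

\begin{proposition}
\label{prop:nec}
If some cover of $\G$ carries a non-Gaussian BP gauge, then $\lambda(M)<0$ and GBP on $\G$ has a
stable solution.
\end{proposition}

\subsection{Rotation-Invariant Messages}
\label{sub:rad}

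We now take messages that depend only on $t=|\psi|^2/2$. We encode them by non-increasing
sequences $x_{e,0}\ge x_{e,1}\ge\dots\ge0$, through
\begin{equation}
\label{seq}
m_e(t)=\sum_{j\ge0}x_{e,0}\cdots x_{e,j-1}\frac{t^j}{j!},\qquad
c_e(t):=\frac{m_e'(t)}{m_e(t)}=\sum_{j\ge0}x_{e,j}\,\pi_{e,t}(j).
\end{equation}
Here $\pi_{e,t}(j)$ is the $j$-th term of the first series divided by $m_e(t)$. It is a probability
distribution with mean $tc_e(t)$, and it increases stochastically with $t$. Thus $c_e(t)$ is
non-increasing and tends to $\lim_jx_{e,j}$. Constant sequences correspond to Gaussian messages.

Define convex functions $V_e$ and $\Phi_a$, vanishing at the origin, by
\begin{equation}
V_e'(s)=h_a-\sum_{f\prec e}c_f(s),\qquad \Phi_a'(s)=h_a-\sum_{a'\sim a}c_{a'\to a}(s).
\end{equation}
Let $\langle\cdot\rangle_{e,j}$ and $\langle\cdot\rangle_{a,j}$ be the averages over $s>0$ with
weights $s^{j+\nu-1}e^{-V_e}$ and $s^{j+\nu-1}e^{-\Phi_a}$. They exist exactly when
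$V_e'(\infty)>0$ and $\Phi_a'(\infty)>0$, respectively. For $j=0$ they describe $s=|\psi_a|^2/2$
under $p_e$ and under the vertex belief. We write $g_a=\langle s\rangle_{a,0}/\nu$ for the variance
of the belief per real component.

The angular average of $e^{\psi_a\cdot R_{ab}\psi_b}$ equals $\sum_j(r_e^2st)^j/(j!\,(\nu)_j)$,
where $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$. Hence Eqs.~(\ref{BP}) take the form $x=T(x)$, with
\begin{equation}
\label{T}
T(x)_{e,j}=\frac{r_e^2\,\langle s\rangle_{e,j}}{j+\nu}=\frac{r_e^2}{\langle V_e'\rangle_{e,j+1}}.
\end{equation}
The second equality is an integration by parts. We set $T(x)_{e,j}=\infty$ if $V_e'(\infty)\le0$.
The map $T$ has three properties.
\begin{enumerate}
\item[(T1)] \emph{$T(x)$ consists of non-increasing sequences, $T$ preserves the componentwise
order, and $T=F$ on constant sequences.} The first claim holds because $V_e'$ is non-decreasing and
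$\langle\cdot\rangle_{e,j}$ increases stochastically with $j$. For the second, increasing $x$
multiplies $\pi_{f,t}(j)$ by a non-decreasing function of $j$, and so increases $c_f$. This in turn
multiplies $e^{-V_e}$ by a non-decreasing function of $s$. The third is immediate.

\item[(T2)] \emph{If uniformly bounded sequences converge entrywise on the predecessors of $e$,
then $T(\cdot)_{e,j}$ converges in $(0,\infty]$ to its value at the limit.} Indeed, the $m_f$
converge locally uniformly in the complex plane. If the limiting $V_e'$ is positive somewhere,
convexity gives uniform exponential tails, and all the integrals converge. Otherwise the limiting
weight is not integrable, and $\langle s\rangle_{e,j}\to\infty$.

\item[(T3)] \emph{$T$ is bounded on sequences that vanish for $j\ge L$.} This follows from
$sc_f(s)\le L$ and $\langle sV_e'\rangle_{e,0}=\nu$.
\end{enumerate}

\subsection{Gauges Attached to a Core}
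\label{sub:core}

From now on assume that GBP on $\G$ has a stable solution $c^-$. Fix
$\tilde c=c^-+\eta\,(1-B_2)^{-1}{\bf 1}$, with $\eta>0$ so small that $F(\tilde c)<\tilde c$ and
that $c^-$ is the only solution below $\tilde c$. Then $F^n(\tilde c)$ decreases to $c^-$.

Let $\Ss$ be a finite graph with a locally injective map to $\G$, and lift $h$, $R$, $c^-$ and
$\tilde c$ to it. An \emph{input} at a vertex $a$ of $\Ss$ is an edge of $\G$ that is directed into
the image of $a$ and has no lift at $a$ in $\Ss$. The \emph{reduced model} on $\Ss$ has couplings
$R$ and diagonal
\begin{equation}
\label{hS}
h^\Ss_a=h_a-\sum_{f\ {\rm input\ at}\ a}c^-_f .
\end{equation}
Let $M_\Ss$ be its comparison matrix. The lift of $c^-$ solves its GBP equations, with unchanged
$\tau_e$, $u_e$ and $P_a$. We write $\Lambda^\Ss_p$ for spectral radii computed on $\Ss$. We call
$\Ss$ a \emph{core} if it is connected, has all degrees at least two, and
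\begin{equation}
\label{core}
\lambda(M_\Ss)<0,\qquad \Lambda^\Ss_{4/3}(c^-)<1 .
\end{equation}
The first inequality provides an a priori bound, proved in Appendix \ref{app:est}.

\begin{lemma}
\label{lem:bound}
Let $\Ss$ be connected, with all degrees at least two and $\lambda(M_\Ss)<0$. Multiply its
couplings by $\theta\ge1$. Let the inputs carry messages that are log-convex in $\psi$ and are
given by non-increasing sequences bounded below by $c^-$. Let $x$ be a finite non-increasing
solution of $x=T(x)$ on the edges of $\Ss$. Then for every edge $e=(a\to b)$ of $\Ss$
\[
\theta^2r_e^2<h_ah_b,\qquad \Phi_a'(\infty)>0,\qquad g_a\le K,\qquad x_{e,0}\le\theta^2r_e^2K,
\]
where $K$ depends only on $H$ and $\Ss$.
\end{lemma}

Consider a cover of $\G$ that contains disjoint copies $\Ss_1,\dots,\Ss_k$ of a core, so that their
inputs become edges of the cover. Declare some directed edges of the cover \emph{passive}. We
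require that no edge of an $\Ss_i$ is passive, and that all inputs and all predecessors of inputs
are passive. The basic case is $\Ss_1=\G$, with no inputs and no passive edges. The general case is
needed in Section \ref{sub:cover}.

\subsubsection{Truncation}

Let ${\cal C}_L$ be the set of families of non-increasing sequences such that $x_{e,j}=0$ for
$j\ge L$, and $x_{e,0}\le\tilde c_e$ on passive edges. It is closed, convex and finite-dimensional.
Define $T_L$ by applying $T$, setting the entries with $j\ge L$ to zero, and taking the minimum with
$\tilde c_e$ on passive edges. By (T1)--(T3), $T_L$ is a continuous map of ${\cal C}_L$ to itself
with bounded range. We also use deformed maps, in which the couplings of one copy are multiplied by
$\theta\in[1,\theta_1]$. Here $\theta_1$ is chosen so that $\theta_1^2r_e^2\ge h_ah_b$ on all edges.

Take fixed points $x^L$ of these maps, with $L\to\infty$, that stay bounded on all $\Ss_i$. Along a
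subsequence $\theta$ converges, and $x^L$ converges entrywise to some $x$ with values in
$[0,\infty]$. Applying (T1) and (T2) to $\min(x^L,F^n(0))$ shows, by induction on $n$, that
$x\ge F^n(0)$. Therefore
\begin{equation}
\label{lower}
x_{e,j}\ge c^-_e\quad\mbox{for all $e$ and $j$}.
\end{equation}
The minimum in $T_L$ has no effect on an edge whose predecessors are all passive, because
$F(\tilde c)<\tilde c$. By (T2), $x=T(x)$ holds on the inputs and on every $\Ss_i$. In particular
the input messages are log-convex, and Lemma \ref{lem:bound} applies to each copy.

Fix $K_1$ larger than all $\theta_1^2r_e^2K$ and all $\tilde c_e$. Arguing by contradiction, we
obtain the following for all large $L$. A fixed point with $x_{e,0}\le K_1$ on all the copies has
$x_{e,0}<K_1$ on all of them, and no such fixed point exists at $\theta=\theta_1$.

\subsubsection{Index count}

We use the fixed point index on ${\cal C}_L$. It is additive, is invariant under homotopies without
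fixed points on the boundary, and equals one for a constant map into the set \cite{Am}. Introduce
the relatively open sets
\[
U_i=\{x_{e,0}<K_1\ \mbox{on}\ \Ss_i\},\qquad W_i=\{x_{e,0}<\tilde c_e\ \mbox{on}\ \Ss_i\},\qquad
O_J=\bigcap_{i\in J}U_i\cap\bigcap_{i\notin J}W_i .
\]
If $\Ss_i$ is not deformed, $T_L$ maps $\overline{W}_i$ into $W_i$. Since $O_\emptyset$ is convex,
its index is one. If $J\ne\emptyset$, deform one copy with $i\in J$. For large $L$ no fixed point
meets the boundary of $O_J$, and none remains at $\theta_1$. So $O_J$ has index zero. By inclusion
and exclusion,
\begin{equation}
\label{index}
{\rm ind}\Big(T_L,\ \bigcap_{i=1}^k(U_i\setminus\overline{W}_i)\Big)=(-1)^k .
\end{equation}
The undeformed map therefore has fixed points $x^L$ in this set. Let $x$ be a limit of them as
above. On each $\Ss_i$ it solves $x=T(x)$, and it has $x_{e,0}\ge\tilde c_e$ for some edge $e$.

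\subsubsection{Exclusion of a Gaussian limit}

Suppose that $x_{e,j}=c_e$ does not depend on $j$ on the edges of $\Ss_i$. By Eq.~(\ref{T}), $V_e'$
is then constant on these edges, since otherwise $\langle V_e'\rangle_{e,j}$ would increase strictly
with $j$. So $c$ is a GBP solution on $\Ss$ for the diagonal $h_a-\sum_{\rm inputs}c_f$. It is
proper by Lemma \ref{lem:bound}. Truncated fixed points can approach such a solution only if
quartic perturbations do not grow. The precise statement, proved in Appendix \ref{app:est}, is as
follows.

\begin{lemma}
\label{lem:quartic}
In this situation $\Lambda^\Ss_4(c)\le1$.
\end{lemma}

We claim that there is $\eta_1>0$, depending only on $H$, $\Ss$ and $\tilde c$, for which this is
impossible when the inputs are at most $c^-+\eta_1$. If not, there is a sequence of GBP solutions
on $\Ss$ whose diagonals tend to $h^\Ss$, each with $\Lambda^\Ss_4\le1$ and with $c_e\ge\tilde c_e$
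on some edge. They satisfy $r_e^2/h_a\le c_e\le h_b$. A subsequence therefore converges to a
solution $c\ne c^-$ of the reduced model with $\Lambda^\Ss_4(c)\le1$. By Eq.~(\ref{core}), $c^-$ is
the stable solution of that model, and we contradict Lemma \ref{lem:gauss}(iv). This completes the
construction.

\begin{proposition}
\label{prop:core}
There is an entrywise limit $x\ge c^-$ of fixed points of $T_L$ with the following properties on
every copy $\Ss_i$. It is finite, solves $x=T(x)$, has $\Phi_a'(\infty)>0$ and $g_a\le K$, and has
$x_{e,0}\ge\tilde c_e$ for some $e$. If the inputs of $\Ss_i$ are at most $c^-+\eta_1$, some message
on $\Ss_i$ is not Gaussian.
\end{proposition}

Suppose now that $\lambda(M)<0$ and that a GBP solution has $\Lambda_{4/3}<1$. It is proper by Lemma
\ref{lem:gauss}(ii), hence stable, and $\G$ itself is a core. Proposition \ref{prop:core} with
$\Ss_1=\G$ gives our first result.

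\begin{theorem}
\label{th:graph}
Under the assumptions of Section \ref{sec:intro}, let $\lambda(M)<0$ and let GBP have a solution
with $\Lambda_{4/3}<1$. Then $\G$ carries a non-Gaussian BP gauge, in which every $\log m_e$ is a
concave function of $|\psi|^2$.
\end{theorem}

\subsubsection{The walk-summability threshold}

The hypotheses of Theorem \ref{th:graph} always hold just beyond the threshold. Let $H^0$ have
$\lambda(M)=0$, with positive null vector $v$. Then $\hat c_{a\to b}=r_ev_a/v_b$ is a GBP solution
with $u_e=1$ and $\Lambda_2(\hat c)=\rho(B_0)>1$. If $z$ is the Perron vector of $B_2$ at $\hat c$,
then $F(\hat c-\epsilon z)<\hat c-\epsilon z$ for small $\epsilon>0$. So $c^-<\hat c$, and $c^-$ is
proper. Lemma \ref{lem:gauss}(iii) gives $\Lambda_2<\Lambda_{4/3}<\Lambda_1\le1$ at $c^-$. By the
implicit function theorem, a solution with $\Lambda_{4/3}<1$ persists for all $H$ near $H^0$ with
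the same graph. Theorem \ref{th:graph} applies to all of these that have $\lambda(M)<0$.

Such matrices can be positive definite. Indeed $\psi^\dagger H^0\psi\ge|\psi|^TM|\psi|\ge0$, and
equality for some $\psi\ne0$ forces the product of the $R_{ab}$ around every cycle to be positive.
It suffices to make one such product negative.

\subsection{Non-Gaussian Gauges on Covers}
\label{sub:cover}

We now assume only that $\lambda(M)<0$ and that $c^-$ is stable. In this Subsection $u_e$ and $P_a$
refer to $c^-$.

\subsubsection{Finding a core}

For small $\delta>0$ the diagonal $h+\delta$ has a stable solution $c^\delta\le c^-$, which tends to
$c^-$ as $\delta\to0$. This follows from the implicit function theorem and Lemma
\ref{lem:gauss}(i). Since $u_e<1$, we can fix $\delta<|\lambda(M)|$ such that
\begin{equation}
\label{udelta}
u_e^{4/3}<u_e(c^\delta)\quad\mbox{for all }e .
\end{equation}
Let $d$ be the maximal degree of $\G$ and $r$ the maximal $r_e$. Because free groups are residually
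finite, $\G$ has a cover of girth at least $dr/\delta$. Among its subgraphs with $\lambda(M_\Ss)<0$,
which include the whole cover, choose a minimal one $\Ss$.

Minimality makes $\Ss$ connected. It is not a single vertex, since then $M_\Ss=P_a>0$. It has no
leaf either. A leaf $b$ attached to $a$ has $h^\Ss_b=|R_{ab}|^2/c^-_{b\to a}>0$, and the Schur
complement of this entry is $M_{\Ss-b}$, which would also have a negative eigenvalue. Hence $\Ss$
contains a cycle and has at least $dr/\delta$ edges.

Let $v$ be the positive unit eigenvector for $\lambda(M_\Ss)$. The sum of $2v_av_b$ over the
undirected edges is at most $d$, so some edge $e$ has $2rv_av_b\le\delta$. Deleting $e$ removes one
coupling and lowers two diagonal entries. By minimality,
\begin{equation}
0\le v^TM_{\Ss-e}\,v\le\lambda(M_\Ss)+\delta .
\end{equation}
The reduced model on $\Ss$ built from $h+\delta$ and $c^\delta$ thus has comparison matrix at least
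$M_\Ss+\delta\ge0$. Lemma \ref{lem:gauss}(iii) gives $\Lambda^\Ss_1(c^\delta)\le1$, and
Eq.~(\ref{udelta}) gives $\Lambda^\Ss_{4/3}(c^-)<1$. So $\Ss$ is a core. It has at least one input,
since otherwise it would be a cover, whereas $\lambda(M_\Ss)\ge-\delta>\lambda(M)$.

\subsubsection{Closing up the core}

Let $\ell,\ell'\ge1$ be integers, to be chosen below. Attach trees to $\Ss$ along its inputs, to
depth $\ell+\ell'+1$, so that every vertex at smaller depth has the full neighborhood of its image
in $\G$. The resulting graph $\Ss^+$ maps to $\G$ locally injectively, and so embeds in a cover
$\G_1$ \cite{St}. To see this, add isolated vertices until all fibers have equal size, complete the
partial matching over each edge of $\G$, and keep the component of $\Ss^+$.

Since $\Ss^+$ has leaves and $\G_1$ has none, contracting $\Ss^+$ to a point leaves a graph with a
cycle. Hence some edge of $\G_1$ outside $\Ss^+$ is not a bridge. Take $n$ copies of $\G_1$ and
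reconnect this edge cyclically. This gives a connected cover $\G_n$ that contains $n$ disjoint
copies of $\Ss^+$.

Select any non-empty set of these copies, and call their cores $\Ss_1,\dots,\Ss_k$. A tree edge has
depth $i$ if it joins depths $i-1$ and $i$, and it is directed either outward or inward. Declare
all directed edges of $\G_n$ passive, except the edges of the selected cores and their outward
edges of depth at most $\ell$. Let $x$ be given by Proposition \ref{prop:core}. Inward edges are fed
only by deeper inward edges. Given $\eta_2\in(0,\eta_1]$, we can therefore choose $\ell'$ so that
\begin{equation}
\label{inward}
x_{e,0}\le F^{\ell'}(\tilde c)_e\le c^-_e+\eta_2\quad
\mbox{on inward edges of depth at most }\ell+1 .
\end{equation}
In particular $x$ is non-Gaussian on each selected core.

\subsubsection{Removing the cutoff}

It remains to show that $x=T(x)$ on all edges. A passive edge with only passive predecessors has
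$x_e=T(x)_e<\tilde c_e$. The edges still to be checked are the outward edges of depth at most
$\ell+1$.

Let $e=(a\to b)$ be outward of depth at most $\ell$, and assume inductively that
$\Phi_a'(\infty)>0$. Then $V_e'(\infty)>0$, so by (T2) the sequence $x_e=T(x)_e$ is finite. The edge
belief has the normalizable marginal at $a$. Hence its marginal at $b$ is normalizable, and
$\Phi_b'(\infty)>0$. Moreover, with $t=|\psi_a|^2/2$,
\[
r_e^2\,\E\big[\,|\psi_b|^2\,\big|\,\psi_a\big]=\frac{\Delta m_{\bar e}}{m_{\bar e}}
=2t\,(c_{\bar e}^2+c_{\bar e}')+2\nu c_{\bar e}\le 2t\,c_{\bar e}^2+2\nu c_{\bar e}.
\]
Averaging, and using Eqs.~(\ref{tau}) and (\ref{inward}), we obtain
\begin{equation}
\label{decay}
P_bg_b-1\le u_e^2\,(P_ag_a-1)+C\eta_2\,(1+g_a),
\end{equation}
where $C$ denotes constants independent of $\ell$, $\ell'$, $\eta_2$ and $n$. On the core
$g_a\le K$. Given $\epsilon\in(0,1)$, we can thus choose first $\ell$ and then $\eta_2$ so that
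$P_bg_b\le1+\epsilon$ at all vertices $b$ of depth $\ell$.

Now let $e$ be an outward edge leaving such a vertex $b$. Put
$w(s)=\sum_{f\prec e}(c_f(s)-c^-_f)$, which is non-negative by Eq.~(\ref{lower}). We have
$\Phi_b'\le P_b-w$ and $\langle\Phi_b'\rangle_{b,1}=1/g_b$, so
$\langle w\rangle_{b,1}\le\epsilon P_b$. The density of $\langle\cdot\rangle_{e,1}$ with respect to
$\langle\cdot\rangle_{b,1}$ is
\[
\frac{1/m_{\bar e}}{\langle1/m_{\bar e}\rangle_{b,1}}
\le e^{\tilde c_{\bar e}\langle s\rangle_{b,1}}\le e^{\tilde c_{\bar e}(\nu+1)g_b}\le C .
\]
Here we used $1\le m_{\bar e}(s)\le e^{\tilde c_{\bar e}s}$, Jensen's inequality, and the fact that
$\langle s\rangle_{b,j}/(j+\nu)$ is non-increasing, as in (T1). By Eq.~(\ref{T}),
\begin{equation}
\frac{r_e^2}{T(x)_{e,0}}=\frac{r_e^2}{c^-_e}-\langle w\rangle_{e,1}\ge\frac{r_e^2}{c^-_e}-C\epsilon .
\end{equation}
For small $\epsilon$ this gives $T(x)_{e,0}<\tilde c_e$, so $x_e=T(x)_e$. The constants are chosen
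in the order $\epsilon,\ell,\eta_2,\ell'$, and none depends on $n$ or on the selection.

Thus $x$ solves Eqs.~(\ref{BP}) on $\G_n$. Lemma \ref{lem:bound}, applied to $\G_n$ with no inputs,
shows that it is a BP gauge. A copy of $\Ss$ has an edge with $x_{e,0}\ge\tilde c_e$ if and only if
it was selected, so different selections give different gauges. Together with Proposition
\ref{prop:nec}, this proves the main result.

\begin{theorem}
\label{th:cover}
Let $H$ be real symmetric or Hermitian with positive diagonal. Let its graph $\G$ be connected, with
all degrees at least two, and not a cycle. The following are equivalent.
\begin{enumerate}
\item[(a)] On some finite connected cover of $\G$ the BP equations have a non-Gaussian solution
whose beliefs are normalizable and have finite second moments.
\item[(b)] The comparison matrix $M$ has a negative eigenvalue, and the GBP equations (\ref{GBP})
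have a stable solution.
\item[(c)] There is $N$ such that, for every $n\ge1$, some connected cover with $nN$ vertices
carries at least $2^n-1$ solutions as in (a).
\end{enumerate}
\end{theorem}

\section{Summary and Conclusions}
\label{sec:sum}

For the graphs of Section \ref{sec:intro}, and for beliefs with finite second moments, the status of
the Gaussian ansatz is as follows.
\begin{itemize}
\item If the model is walk-summable or exactly at the threshold, every BP gauge on every cover is
Gaussian. The same holds if GBP has no stable solution.
\item In all other cases there are covers with exponentially many non-Gaussian gauges.
\item If in addition $\Lambda_{4/3}(c^-)<1$, the graph itself carries one. This happens on every
such graph just beyond the threshold, including for positive definite matrices.
\end{itemize}

As an illustration, take a $(q+1)$-regular graph with $q\ge2$, $h_a=1$ and $r_e=r$. Then
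$\Lambda_p(c^-)=q\tau^p$, where $\tau$ is the smaller root of $q\tau+1/\tau=1/r$. The conditions of
Theorems \ref{th:graph} and \ref{th:cover} become, respectively,
\begin{equation}
\frac1{q+1}<r<\frac1{q^{3/4}+q^{1/4}}\qquad\mbox{and}\qquad\frac1{q+1}<r<\frac1{2\sqrt q}.
\end{equation}
In the hierarchical language the first interval is $2<D<4$, and the second is $2<D<\infty$. For
example, the $4\times4$ matrix with unit diagonal and all other entries equal to $r$ is positive
definite for $0<r<1$. Its own graph carries a non-Gaussian gauge for $1/3<r<0.3483\ldots$, and some
cover does exactly when $1/3<r<0.3535\ldots$.

Three questions remain open. Theorem \ref{th:graph} gives only a sufficient condition, and we do not
characterize the matrices whose own graph carries a non-Gaussian gauge. We do not know whether the
covers in Theorem \ref{th:cover} can be chosen positive definite when $H$ is. Finally, we have not
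studied the loop tower for $1/\det H$, proposed in \cite{CC}, around a non-Gaussian gauge.

\appendix

\section{Gaussian Solutions}
\label{app:gauss}

This Appendix proves Lemma \ref{lem:gauss}. Parts (i)--(iii) are close to facts in \cite{MJW,W}, and
are included to keep the argument self-contained.

(i) The first statement follows from monotonicity of $F$. If $c$ is stable, convexity gives
$c^--c\ge B_2(c^--c)$, with $B_2$ taken at $c$. Since $(1-B_2)^{-1}$ has non-negative entries,
$c^-\ge c$, and so $c=c^-$. If $c$ were not proper, all $u_e$ would be at least one. The product of
the $\tau_e$ around a cycle would then be at least one in one of the two directions, giving
$\Lambda_2\ge1$.

(ii) Suppose that all $P_a\le0$, and put $\omega_e=c_e/u_e$. Then $\omega_e\omega_{\bar e}=r_e^2$,
and Eq.~(\ref{GBP}) gives
\[
\omega_{b\to a}=\sqrt{c_{b\to a}(c_{b\to a}+P_a)}\le c_{b\to a}+P_a/2 .
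\]
The degree of $a$ is at least two, so $\sum_b\omega_{b\to a}\le h_a$. For a real vector $v$, sum the
inequality $2r_ev_av_b\le\omega_{b\to a}v_a^2+\omega_{a\to b}v_b^2$ over the edges. The result is
$v^TMv\ge0$, contradicting $\lambda(M)<0$.

(iii) Let $Mv=\lambda v$ with $v>0$ and $\lambda\ge0$. For $e=(a\to b)$ put $y_e=r_ev_a-c_ev_b$.
Then
\[
\tau_e\sum_{f\prec e}y_f=\tau_e\Big(\frac{r_e}{\tau_e}\,v_a-r_ev_b-\lambda v_a\Big)\le y_e .
\]
If $y_e\le0$, then $v_a\sqrt{P_a}\le u_ev_b\sqrt{P_b}<v_b\sqrt{P_b}$, and some predecessor of $e$
also has $y_f\le0$. Repeating this step gives an infinite walk along which $v\sqrt P$ decreases
strictly, which is impossible. Hence $y>0$, and $B_1y\le y$ gives $\Lambda_1\le1$.

(iv) Let $\tau^-$ belong to $c^-$ and $\tau$ to $c$. The difference $y=c-c^-$ is non-zero and
satisfies $y_e=\tau_e\tau_e^-\sum_{f\prec e}y_f$. So the non-backtracking matrix with weights
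$\tau_e\tau^-_e$ has spectral radius at least one. Apply H\"older's inequality to the sum over
non-backtracking walks of length $n$, and let $n\to\infty$. This gives
\begin{equation}
1\le\Lambda_4(c)^{1/4}\,\Lambda_{4/3}(c^-)^{3/4},
\end{equation}
which proves (iv) and is the origin of the exponent $4/3$.

\section{Two Estimates for Rotation-Invariant Solutions}
\label{app:est}

\subsection{Proof of Lemma \ref{lem:bound}}

Let $c^\infty_e=\lim_jx_{e,j}$. Letting $j\to\infty$ in Eq.~(\ref{T}) gives
$c^\infty_e=\theta^2r_e^2/V_e'(\infty)$. Thus $c^\infty$ is a GBP solution on $\Ss$, for couplings
$\theta r_e$ and a diagonal not exceeding $h^\Ss$. Every edge has a successor, so
$\theta^2r_e^2/h_a\le c^\infty_e<h_b$. The comparison matrix of this model has a negative
eigenvalue, as one sees by testing it on the positive eigenvector $v$ of $M_\Ss$. Lemma
\ref{lem:gauss}(ii) gives $\Phi_a'(\infty)>0$. The beliefs therefore have Gaussian tails, which
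justifies the integrations by parts below.

The Fisher information of the vertex belief is non-negative, which means that
\[
\sum_f\E\,\Delta\log m_f(\psi_a)\le2\nu h_a .
\]
The sum runs over all messages into $a$, inputs included, and each term is non-negative by
log-convexity. Put $\mu_a=\E|\psi_a|$. For an edge $e=(a\to b)$ of $\Ss$, Eq.~(\ref{cond}) then
gives
\begin{equation}
\label{mu}
r_e\mu_b\le\theta r_e\mu_b\le\E\big[\,|\psi_a|\,c_{b\to a}\big]+\sqrt{2\nu h_a}.
\end{equation}
A radial integration by parts shows that $\E[\,|\psi_a|\,\Phi_a'\,]\ge0$. Since the inputs are at
least $c^-$, the sum of $\E[\,|\psi_a|\,c_{b\to a}]$ over the neighbors $b$ in $\Ss$ is at most
$h^\Ss_a\mu_a$. Summing Eq.~(\ref{mu}) over these $d_a$ neighbors gives
$(M_\Ss\mu)_a\ge-d_a\sqrt{2\nu h_a}$. Pairing with $v$, we find
\begin{equation}
|\lambda(M_\Ss)|\sum_av_a\mu_a\le\sum_av_ad_a\sqrt{2\nu h_a}.
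\end{equation}
This bounds the first moments.

Convexity of $\Phi_a$ gives $\langle s^2\rangle_{a,0}\le(1+1/\nu)\langle s\rangle_{a,0}^2$, as in
(T1). Combined with H\"older's inequality
$\langle s\rangle\le\langle s^{1/2}\rangle^{2/3}\langle s^2\rangle^{1/3}$, this yields
$\langle s\rangle_{a,0}\le(1+1/\nu)\mu_a^2/2$. Hence $g_a\le K$. Finally, the vertex belief is
proportional to $p_e$ times the increasing function $m_{\bar e}$. So
$\langle s\rangle_{e,0}\le\langle s\rangle_{a,0}$, and $x_{e,0}\le\theta^2r_e^2g_a$.

\subsection{Proof of Lemma \ref{lem:quartic}}

All edges in this proof belong to $\Ss_i$, and $\tau_e$, $u_e$, $P_a$ refer to the limit $c$. For the
fixed point $x^L$ put $\delta_{e,j}=x^L_{e,j}-x^L_{e,j+1}\ge0$. Let $Q_{e,j}(s)$ be the probability
of exceeding $s$ under $\langle\cdot\rangle_{e,j}$, and let $\Pi_{f,l}(s)=\sum_{l'>l}\pi_{f,s}(l')$.
By Eq.~(\ref{seq}), $c_f(s)=x^L_{f,0}-\sum_l\delta_{f,l}\Pi_{f,l}(s)$. For $j\le L-2$, Eq.~(\ref{T})
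gives
\begin{equation}
\label{delta}
\frac{r_e^2\,\delta_{e,j}}{x^L_{e,j}\,x^L_{e,j+1}}
=\int_0^\infty V_e''\,(Q_{e,j+2}-Q_{e,j+1})\,ds
\ \ge\ \sum_{f\prec e}\sum_l\delta_{f,l}\int_0^\infty\Pi_{f,l}'\,(Q_{e,j+2}-Q_{e,j+1})\,ds .
\end{equation}
We dropped the non-negative contribution of the inputs. All the integrands are non-negative. The
term $l=L-1$ is strictly positive, because $\delta_{f,L-1}=x^L_{f,L-1}>0$. Hence $\delta_{e,j}>0$.

As $L\to\infty$, $\pi_{f,s}$ tends to the Poisson law of mean $c_fs$. By the argument for (T2),
$\langle\cdot\rangle_{e,j}$ tends to the Gamma law of shape $j+\nu$ and rate $\beta=r_e^2/c_e$. The
last integrand in Eq.~(\ref{delta}) therefore converges pointwise to
\[
c_f\,e^{-c_fs}\frac{(c_fs)^l}{l!}\cdot e^{-\beta s}\frac{(\beta s)^{j+1+\nu}}{\Gamma(j+2+\nu)} .
\]
The integral of this function is $(c_f/\beta)\Pr(N_{e,f,j}=l)$. Here $N_{e,f,j}$ is a Poisson
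variable whose parameter is $c_f$ times a Gamma variable of shape $j+2+\nu$ and rate $\beta$. By
Fatou's lemma, for $j$ and $l$ restricted to any fixed finite ranges,
\begin{equation}
\label{lin}
c_e\delta_{e,j}\ge(1-o(1))\,\tau_e^4\sum_{f\prec e}\sum_l\Pr(N_{e,f,j}=l)\,c_f\delta_{f,l}.
\end{equation}

For $e=(a\to b)$ take the range $j\le I_e=Ac_e/P_b$, with $A$ large. In this range $N_{e,f,j}$ has
variance $O(A)$, and its mean is at most
\[
A\,\tau_e^2\,\frac{c_f}{P_b}+O(1)=u_e^2\,I_f+O(1).
\]
Since $c$ is proper, $u_e<1$. Given $\epsilon>0$, Chebyshev's inequality lets us fix $A$ so that
$\Pr(N_{e,f,j}\le I_f)\ge1-\epsilon$ throughout. Put $z_e=c_e\min_{j\le I_e}\delta_{e,j}$. For large
$L$ this vector is strictly positive, and Eq.~(\ref{lin}) gives $z\ge(1-2\epsilon)B_4z$. Hence
$(1-2\epsilon)\Lambda^\Ss_4(c)\le1$, and the lemma follows as $\epsilon\to0$.

\end{document}
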